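# Optimal almost sure prediction rates and moment thresholds for ARH(1) processes under a source condition

Claude

*Autonomous unpublished manuscript*

**Summary**

This paper determines how fast an ARH(1) process can be predicted along a single trajectory, when the eigenvectors of its autocovariance operator $C$ are unknown. The innovations are i.i.d. with $p>2$ finite moments. The autocorrelation operator satisfies $\|\rho\|<1$ and the source condition $\|\rho x\|\le L\|C^\nu x\|$. A predictor that is strongly consistent for all such processes exists if and only if $p\ge\max\{3,\,2+1/\nu\}$. The optimal almost sure rate over the class is then $o(n^{-\omega})$, with $\omega=\min\{\frac{\nu}{2\nu+1}-\frac1p,\ 1-\frac3p\}$, and no diverging factor can be gained.

In the diagonal framework, the critical number of moments is $2+1/\nu$. The critical case itself is left open when this number is below three. Under four moments, no diagonal process class with $\nu<1/2$ admits a strongly consistent predictor, even if polynomially decaying eigenvalues of $C$ are given in advance.

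## 1. Introduction

The best predictor of $X_n$ in an autoregressive Hilbertian process of order one (ARH(1) process) is $\rho X_{n-1}$. A statistical predictor is strongly consistent if its distance to $\rho X_{n-1}$ tends to zero almost surely. This paper studies when that can be achieved, and at which rate.

Strong consistency of componentwise estimators of $\rho$ goes back to Bosq (2000). Mean-square rates were given by Guillas (2001). Mas (2007) proved weak convergence of the predictor under $\|C^{-1/2}\rho\|<\infty$, and Hörmann & Kidziński (2015) obtained consistency in probability under mild conditions. The diagonal framework, where $\rho$ and $C$ share their eigenvectors, was analysed in Álvarez-Liébana et al. (2017).

Our starting point is Álvarez-Liébana (2017, Proposition 2). It states that, with unknown eigenvectors and four moments, the diagonal estimator and its plug-in predictor are strongly consistent. Almost sure rates are fitted numerically there. The passage from the estimator to the predictor uses $\|(\widehat\rho-\rho)X_{n-1}\|\le\|\widehat\rho-\rho\|\,\|X_{n-1}\|$. This suffices for bounded processes, as in Ruiz-Medina & Álvarez-Liébana (2019). For unbounded processes, we show that the conclusion fails, and that no other predictor can restore it.

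Under source conditions, Caponera & Panaretos (2022) obtained the almost sure estimation rate $(\ln n/n)^{1/8}$, for $\nu=1$ and bounded data. Zhao (2026) gave rates in probability. Mas & Roche (2026) derived minimax bounds for the mean-square prediction error, under moment conditions on the normalized principal component scores. Mean-square risk gives little weight to the rare times at which $X_{n-1}$ is large, whereas the almost sure rate is decided at those times. We are not aware of earlier optimal almost sure rates, or sharp moment thresholds, for ARH(1) prediction.

The closest negative results are those of Bailey (1976) and Ryabko (1988), who ruled out strongly consistent forecasting of all stationary ergodic processes (see also Györfi et al., 1998). From Ryabko's argument we borrow the idea of attaching an unknown parameter to a state that has not yet been visited. Here this has to be done within a linear, geometrically stable model.

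Section 2 introduces the model, and Section 3 states the results. Section 4 compares them with earlier work and lists what remains open. All proofs are given in the Supplementary Material below (Sections S.1–S.6).

## 2. ARH(1) model: general and diagonal frameworks

Let $H$ be a real, separable, infinite-dimensional Hilbert space. We write $\|\cdot\|$ for the norm of $H$ and the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\|\cdot\|_1$ for the trace norm. Put $(u\otimes v)x=\langle u,x\rangle v$. Let $X$ be the stationary solution of
$$X_n=\rho X_{n-1}+\varepsilon_n,\qquad \|\rho\|<1,\qquad n\in\mathbb Z,$$
where the $\varepsilon_n$ are i.i.d., centred and square integrable. Let $C=\mathrm E\{X_0\otimes X_0\}$. For $p>2$ and $\nu>0$, consider the following conditions.

**Assumption B1.** $\mathrm E\|\varepsilon_0\|^p<\infty$. Equivalently, $\mathrm E\|X_0\|^p<\infty$.

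**Assumption B2.** There is $L<\infty$ such that $\|\rho x\|\le L\|C^\nu x\|$ for every $x\in H$.

**Assumption B3.** For some orthonormal basis $\{\phi_j\}$,
$$C=\sum_jC_j\,\phi_j\otimes\phi_j,\qquad \rho=\sum_j\rho_j\,\phi_j\otimes\phi_j,$$
with $C_1>C_2>\dots>0$ and $\sum_j\rho_j^2<\infty$.

Let $\mathcal M(p,\nu)$ be the class of processes satisfying **Assumptions B1–B2**. Let $\mathcal D(p,\nu)$ be the subclass that also satisfies **Assumption B3**. In that subclass, **Assumption B2** reads $|\rho_j|\le LC_j^\nu$.

**Assumption B3** corresponds to Assumptions A1–A2 of Álvarez-Liébana (2017), and **Assumption B1** with $p=4$ is Assumption A3 of that paper.

A *predictor* is any sequence of Borel maps $f_n:H^n\to H$. Its error is
$$e_n=\|f_n(X_0,\dots,X_{n-1})-\rho X_{n-1}\|.$$
The results involve the exponents
$$\omega_D=\frac{\nu}{2\nu+1}-\frac1p,\qquad \omega=\min\Big\{\omega_D,\ 1-\frac3p\Big\}.$$
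Note that $\omega_D\ge0$ if and only if $p\ge2+1/\nu$. Likewise, $\omega\ge0$ if and only if $p\ge\max\{3,2+1/\nu\}$.

## 3. Almost sure prediction when the eigenvectors of $C$ are unknown

### 3.1. General framework

**Proposition 1.** *Let $p>2$ and $\nu>0$.*

*(i) If $\omega\ge0$, there is a predictor, depending only on $p$ and $\nu$, such that $n^\omega e_n\to0$ a.s. for every $X\in\mathcal M(p,\nu)$.*

*(ii) If $\omega\ge0$, then for every predictor and every positive sequence $\ell_n\to\infty$, there is $X\in\mathcal M(p,\nu)$ such that $\limsup_n\ell_nn^\omega e_n=\infty$ a.s.*

*(iii) If $\omega<0$, then for every predictor there is $X\in\mathcal M(p,\nu)$ such that $\limsup_ne_n=\infty$ a.s. If $p<3$, this process can be chosen to satisfy Assumption B2 for all $\nu>0$ simultaneously.*

Thus no order of smoothness in **Assumption B2** compensates for having fewer than three moments.

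### 3.2. Diagonal framework

The diagonal structure removes the barrier at $p=3$, but leaves the one at $p=2+1/\nu$.

**Proposition 2.** *Let $p>2$ and $\nu>0$.*

*(i) If $\omega_D>0$, there is an estimator $\widehat\rho_n$, depending only on $\nu$, such that, for every $X\in\mathcal D(p,\nu)$,*
$$\|\widehat\rho_n-\rho\|=\mathcal O\big(n^{-\nu/(2\nu+1)}\ln n\big),\qquad \|(\widehat\rho_n-\rho)X_{n-1}\|=o\big(n^{-\omega_D}\ln n\big)\quad a.s.$$

*(ii) If $\omega_D\ge0$, then for every predictor and every positive sequence $\ell_n\to\infty$, there is $X\in\mathcal D(p,\nu)$ such that $\limsup_n\ell_nn^{\omega_D}e_n=\infty$ a.s. The innovation law can be fixed before the predictor is chosen.*

*(iii) Let $\omega_D<0$. Fix any summable sequence $C_1>C_2>\dots>0$ with $\sup_jC_j/C_{j+1}<\infty$. For every predictor, there is $X\in\mathcal D(p,\nu)$, whose autocovariance operator has these eigenvalues, such that $\limsup_ne_n=\infty$ a.s.*

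If the source condition is dropped, no moment condition is sufficient.

**Proposition 3.** *Let $\{C_j\}$ be as in Proposition 2(iii), and let $\Phi:[0,\infty)\to[0,\infty)$ be non-decreasing. For every predictor, there is a process satisfying Assumption B3 with these eigenvalues, such that*
$$\sum_j|\rho_j|<\infty,\qquad \mathrm E\,\Phi(\|\varepsilon_0\|)<\infty,\qquad \limsup_ne_n=\infty\quad a.s.$$

**Remark 1.** The processes of Propositions 2(iii) and 3 also satisfy the non-degeneracy Assumptions A4–A5 of Álvarez-Liébana (2017). The remaining conditions of Proposition 2 of that paper involve only $\{C_j\}$ and the truncation parameter $k_n$. They hold, for instance, with $C_j=j^{-2}$ and $k_n=\lceil\ln n\rceil$. Its assertion on the plug-in predictor is therefore false as stated. Its assertion on the estimator of $\rho$ is not contradicted by these examples.

## 4. Comparative study: optimal exponents

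Table 1 displays some values of the optimal exponents. They coincide in the two frameworks whenever $p\ge4$.

**Table 1.** Optimal exponents. "None" means that no predictor is strongly consistent on the class. The value $0$ means that strong consistency is possible, but no rate is.

| $p$ | $\nu$ | $\mathcal M(p,\nu)$ | $\mathcal D(p,\nu)$ |
|---|---|---|---|
| 4 | 11/24 | None | None |
| 4 | 1/2 | 0 | 0 |
| 4 | 11/15 | 7/148 | 7/148 |
| 4 | 1 | 1/12 | 1/12 |
| 3 | 2 | 0 | 1/15 |
| 5/2 | 4 | None | 2/45 |

Under four moments the threshold is $\nu=1/2$. In the diagonal framework, this is exactly the condition $\|C^{-1/2}\rho\|<\infty$ of Mas (2007). Above the threshold, the optimal exponent $(2\nu-1)/(8\nu+4)$ is always below $1/4$.

The diagonal scenarios of Álvarez-Liébana (2017, Section 9) take $\rho_j\propto j^{-11/10}$, with $C_j\propto j^{-3/2}$ or $C_j\propto j^{-12/5}$. They correspond to $\nu=11/15$ and $\nu=11/24$, on opposite sides of the threshold. Those simulations are Gaussian, so our negative results do not apply to them. The results do show that the fitted rate $(\ln n)^{0.65}n^{-1/2}$ cannot be extended to the classes defined by four moments.

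For $\nu=1$ and $p\ge3$, Proposition 1 gives the rate $o(n^{1/p-1/3})$. Already for $p=5$, this is faster than the rate $(\ln n/n)^{1/8}$ that follows from Caponera & Panaretos (2022) for bounded data.

Some questions are not settled here.

- In the diagonal framework, we do not decide the critical case $p=2+1/\nu<3$.
- A logarithm separates the diagonal upper and lower bounds when $\omega<\omega_D$. This happens only for $p<4$.
- Propositions 1(ii) and 2(ii) choose the eigenvalues of $C$. Faster rates may hold for a prescribed eigenvalue sequence.
- The case of known eigenvectors is not addressed.

---

# Supplementary Material

Sections S.1–S.4 prove the lower bounds, and Sections S.5–S.6 prove the upper bounds. Auxiliary notation introduced in Sections S.2–S.6 is local to each section.

## S.1. Preliminaries

Every example is an orthogonal sum of independent blocks. The $k$th *block* consists of a finite-dimensional space $H_k$, a random parameter $\theta_k$ and, given $\theta_k$, a stationary AR(1) process in $H_k$ whose operator has norm at most $1/2$.

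Fix positive weights $b_n$. We call the $k$th block *$c$-hard* if every predictor on $H_k$ satisfies
$$\mathrm P\Big(\sup_{n\ge k}b_ne_n\ge k\Big)\ge c,$$
where the probability includes the draw of $\theta_k$. We also allow an independent component of index $0$, of any dimension, with no random parameter.

**Lemma 1.** *Suppose that all blocks are $c$-hard, for the same $c>0$. Suppose also that, for almost every $\theta=(\theta_k)_{k\ge1}$, their orthogonal sum is an ARH(1) process in a class $\mathcal C$. Then, for every predictor, some process in $\mathcal C$ satisfies $\limsup_nb_ne_n=\infty$ a.s.*

**Proof.** Let $Z_k$ collect all the random variables of block $k$, and put $E_h=\{\sup_{n\ge h}b_ne_n\ge h\}$. Given $(Z_i)_{i\ne k}$, the $H_k$-component of the predictor is a predictor for block $k$, whose error is at most $e_n$. Hence
$$\mathrm P(E_h\mid Z_0,\dots,Z_{k-1})\ge c,\qquad k\ge h.$$
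By Lévy's zero–one law, the left-hand side tends a.s. to $\mathbf 1_{E_h}$ as $k\to\infty$. So $\mathrm P(\bigcap_hE_h)=1$. By Fubini's theorem, the same holds conditionally on almost every $\theta$. ∎

In each block, shocks occur at the times $t$ with $B_t=1$, where the $B_t$ are i.i.d. Bernoulli$(q)$. Put
$$s=1/q,\qquad N=\min\{t\ge1:B_t=1\},\qquad F=\{s/2\le N+1\le s\}.$$
Since $\mathrm P(F)\to e^{-1/2}-e^{-1}$, we have $\mathrm P(F)\ge1/5$ for large $s$. We shall bound $e_{N+1}$ from below. This is the error made just after the first shock is observed.

The random ingredients of a block are independent unless otherwise stated. By Minkowski's inequality, **Assumption B1** holds if the $L^p$ norms of the block innovations are summable.

## S.2. Lower bounds for prescribed eigenvalues

**The block.** Choose $\Lambda$ with $C_j/C_{j+3}\le\Lambda^2$ for all $j$. Given $k$, an index $j$ and $0<r\le1/2$, put
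$$\Sigma=\mathrm{diag}(C_j,\dots,C_{j+3}),\qquad J=\mathrm{diag}(1,1,-1,-1),$$
$$a=\frac{2\Lambda k}{r},\qquad q=\frac{6(1-r^2)C_j}{a^2}.$$
The index $j$ will be large enough that $q\le1/(2k)$.

Let the $V_t$ be i.i.d. uniform on the unit ball of $\mathbb R^4$, so that their covariance is $I/6$. Define
$$G_t=aC_j^{-1/2}\Sigma^{1/2}V_t,\qquad Y_t=rJY_{t-1}+B_tG_t,\qquad X_t=UY_t,$$
where the parameter $U$ is Haar distributed on $O(4)$. The covariance of $B_tG_t$ is $(1-r^2)\Sigma$. Given $U$, the block therefore has the commuting operators $C=U\Sigma U^\top$ and $\rho=rUJU^\top$.

**Hardness.** Condition on $N$ and $Y_0$. Write $Y_0=y_++y_-$, with $Jy_\pm=\pm y_\pm$. Both vectors are a.s. non-zero, because $Y_0$ has a density. Choose unit vectors $u_\pm\perp y_\pm$ with $Ju_\pm=\pm u_\pm$, and let $P$ be the projector onto their span. Let $O$ be the orthogonal involution that fixes $y_+$ and $y_-$ and exchanges $u_+$ with $u_-$. Then $OJO-J=-2JP$.

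Consider the event
$$A=\{\|G_N\|\le a/\Lambda,\ \ \|PG_N\|\ge a/(2\Lambda)\}.$$
The vector $G_N$ is uniform on an ellipsoid lying between the balls of radii $a/\Lambda$ and $a$. Also, $\mathrm P(\|PV_N\|\ge1/2)=9/16$. Hence $\mathrm P(A)\ge\Lambda^{-4}/2$. Moreover, the map
$$(U,G_N)\mapsto(UO,OG_N)$$
preserves the conditional law restricted to $A$.

This map leaves the observations
$$X_t=r^tUJ^tY_0\quad(0\le t<N),\qquad X_N=r^NUJ^NY_0+UG_N$$
unchanged. It moves the target $\rho X_N$ by $rU(OJO-J)G_N$, whose norm on $A$ is $2r\|PG_N\|\ge2k$. Thus $e_{N+1}\ge k$ for at least one member of each pair of points exchanged by the map, and
$$\mathrm P(e_{N+1}\ge k\mid N,Y_0)\ge\Lambda^{-4}/4.$$
Since $\mathrm P(N\ge k)\ge1/2$, the block is $(\Lambda^{-4}/8)$-hard for $b_n=1$.

**The sum.** We use indices $j_k$ with $j_{k+1}>j_k+4$. On each unused coordinate $i$, take $\rho_i=0$ and independent innovations uniform on $[-\sqrt{3C_i},\sqrt{3C_i}]$. This component is bounded by $M_0=(3\sum_iC_i)^{1/2}$.

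The sum has the prescribed eigenvalues. All its scores have densities, and its observations are a.s. linearly independent because of the component just defined. This gives Assumptions A4–A5, as claimed in Remark 1.

**Proof of Proposition 2(iii).** Take $r=C_j^\nu$. Then **Assumption B2** holds with $L=\Lambda^{2\nu}$. Since $\nu(p-2)<1$,
$$\mathrm E\|B_tG_t\|^p\le qa^p\le6(2\Lambda k)^{p-2}C_j^{\,1-\nu(p-2)}\to0,\qquad j\to\infty.$$
Choose $j_k$ so large that $qa^p\le2^{-k}$ and $r\le2^{-k}$. The sum belongs to $\mathcal D(p,\nu)$, and Lemma 1 applies. ∎

**Proof of Proposition 3.** Take $r=2^{-k}$. Then $a=a_k$ does not depend on $j$. Put $M_k=M_0+a_1+\dots+a_k$, and choose $j_k$ so large that $q=q_k$ satisfies $q_k(1+\Phi(M_k))\le2^{-k}$.

Almost surely, only finitely many blocks have a shock at time $0$. If the last of them is block $k$, then $\|\varepsilon_0\|\le M_k$. Therefore
$$\mathrm E\,\Phi(\|\varepsilon_0\|)\le\Phi(M_0)+\sum_kq_k\Phi(M_k)<\infty,$$
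and Lemma 1 applies. ∎

## S.3. Lower bound for the rate in the diagonal framework

**Proof of Proposition 2(ii).** For block $k$, put $\eta=2^{-k}$, take $s=1/q$ large, and set
$$\lambda=s^{-1/(2\nu+1)},\qquad d=\lfloor\eta/\lambda\rfloor,\qquad r=\eta\lambda^\nu,\qquad a=\eta s^{1/p}.$$
For large $s$, we have $r\le1/4$ and $sr^2=\eta^2/\lambda\le d$. The condition $\omega_D\ge0$ gives $qa^2\le\lambda/4$.

**The block.** Let $H_k=\mathbb Ru_0\oplus\mathbb R^d$. The parameter $w$ is uniform on the ball of radius $r$ in $\mathbb R^d$. Fix a diagonal matrix $\Delta$ with distinct positive entries and trace at most $r$. Put
$$\rho=\Delta+u_0\otimes w+w\otimes u_0,\qquad \varepsilon_t=g_t+\zeta_t,\qquad \zeta_t=aB_t\sigma_tu_0.$$
Here the $\sigma_t$ are symmetric signs, and $g_t\sim\mathcal N(0,\Gamma)$ with $\Gamma=\mathrm{diag}(\lambda-qa^2,\lambda,\dots,\lambda)$.

The innovation law does not depend on $w$, and its covariance is $\lambda I$. Hence $C=\lambda(I-\rho^2)^{-1}$. This operator commutes with $\rho$, and its spectrum lies in $[\lambda,4\lambda/3]$.

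The discriminant of the characteristic polynomial of $\rho^2$ is a polynomial in $w$ that does not vanish at $w=0$. So the spectrum of $C$ is simple for almost every $w$. We let $\lambda$ decrease by at least a factor of two from each block to the next, so that their spectra are disjoint.

Furthermore, $\|\rho\|\le2\lambda^\nu$ and $\|\rho\|_1\le3\eta$. The $L^p$ norm of $\varepsilon_t$ is at most a constant, depending only on $p$, times $\sqrt\eta$. The sum of the blocks thus belongs a.s. to $\mathcal D(p,\nu)$.

**Hardness.** Let $\mathbb P$ be the law of $(w,\zeta,X_0,\dots,X_N)$ conditional on $F$. Define a law $\mathbb Q$ with the same marginal for $(w,\zeta)$, under which $X_0\sim\mathcal N(0,\lambda I)$ independently and $X_t=\Delta X_{t-1}+g_t+\zeta_t$. Under $\mathbb Q$, the parameter $w$ is independent of the observations.

Under $\mathbb P$, given $(w,\zeta)$, the vector $X_t$ is Gaussian with mean $\mu_t=\sum_{i\ge0}\rho^i\zeta_{t-i}$. Its covariance $\Sigma$ satisfies $\Gamma\preceq\Sigma\preceq C$, so the spectrum of $\Sigma/\lambda$ lies in $[3/4,4/3]$. Also,
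$$\mu_t=\rho^t\mu_0\quad(0\le t<N),\qquad \mathrm E\|\mu_0\|^2\le\tfrac43qa^2\le\lambda/3.$$
Using $\|\rho-\Delta\|_2^2\le2r^2$ and $N\le s$, the chain rule for the Kullback–Leibler divergence gives
$$\begin{aligned}
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)&=\frac12\,\mathrm E\Big\{\mathrm{tr}\frac\Sigma\lambda-(d+1)-\ln\det\frac\Sigma\lambda+\frac{\|\mu_0\|^2}\lambda+\sum_{t=0}^{N-1}\|\Gamma^{-1/2}(\rho-\Delta)X_t\|^2\Big\}\\
&\le\frac{d+1}6+\frac16+\frac{16}9sr^2+\frac8{27}\le3d.
\end{aligned}$$

Let $\delta=e^{-8}$, and consider the event
$$A=\{e_{N+1}\le\delta ar/2,\ \ |\langle X_N,u_0\rangle|\ge a/2\}.$$
The $\mathbb R^d$-component of $\rho X_N$ is $\langle X_N,u_0\rangle w$ plus a function of the observations. Given the observations, $A$ therefore confines $w$ to a ball of radius $\delta r$. Hence $\mathbb Q(A)\le\delta^d$. The data-processing bound
$$\mathbb P(A)\ln\frac1{\mathbb Q(A)}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\ln2$$
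now yields $\mathbb P(A)\le1/2$.

Next, $\mathrm E\|X_N-\zeta_N\|^2\le\lambda/3+\frac43(d+1)\lambda\le2$. So $\mathbb P(|\langle X_N,u_0\rangle|<a/2)\le8/a^2\le1/4$ for large $s$. It follows that, with unconditional probability at least $1/20$,
$$s/2\le N+1\le s,\qquad e_{N+1}>\tfrac12\delta\eta^2s^{-\omega_D}.$$
Since $\inf_{n\ge s/2}\ell_n\to\infty$, the block is $(1/20)$-hard for $b_n=\ell_nn^{\omega_D}$, once $s$ is large. The choice of $s$ does not involve the predictor. Lemma 1 concludes the proof. ∎

## S.4. Lower bound in the non-diagonal framework: three moments

**Lemma 2.** *Let $p>2$ and $0<\ell_n\to\infty$. For every predictor, there is $X\in\bigcap_{\nu>0}\mathcal M(p,\nu)$ such that $\limsup_n\ell_nn^{1-3/p}e_n=\infty$ a.s.*

In each block, $\rho$ will depend only on the first principal component. Shocks that have not yet been observed tilt that component slightly, in an unknown direction.

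**Proof.** For block $k$, take $s=1/q$ large, and put
$$\eta=2^{-k},\qquad r=4^{-k^2},\qquad a=\eta s^{1/p},\qquad \tau=qa^2=\eta^2s^{2/p-1}.$$
Let $h\in(0,1)$ solve $2h(\eta-\tau)=\tau(1-h^2)$, and set $v=\eta-\tau-r^2(\eta+h\tau+h^2\tau)$. As $s\to\infty$, we have $\tau\to0$ and $h\sim\tau/(2\eta)$. So we may assume that $h\ge\tau/2$ and $\eta/2\le v\le\eta$.

**The block.** The parameter $\theta$ is a symmetric sign. Given $\theta$, let $(\sigma_t,\sigma_t')$ be i.i.d. pairs of centred signs with $\mathrm E\,\sigma_t\sigma_t'=\theta/2$. With $g_t\sim\mathcal N(0,v)$, define $X_t=(Y_t,Z_t)\in\mathbb R^2$ by
$$Y_t=r(Y_{t-1}+\theta hZ_{t-1})+g_t+aB_t\sigma_t,\qquad Z_t=aB_t\sigma_t'.$$
The choice of $v$ gives
$$C=\begin{pmatrix}\eta&\theta\tau/2\\ \theta\tau/2&\tau\end{pmatrix}.$$
The choice of $h$ makes $(1,\theta h)$ an eigenvector of $C$, with eigenvalue $\eta+\tau h/2\ge\eta$. Therefore $\|\rho\|\le\sqrt2\,r<1/2$, and
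$$\|\rho x\|=r\,|\langle x,(1,\theta h)\rangle|\le\sqrt2\,r\eta^{-\nu}\|C^\nu x\|.$$
For each $\nu$, the last constant is bounded in $k$. The $L^p$ norms of the innovations are $\mathcal O(\sqrt\eta)$. Hence the sum of the blocks belongs to every $\mathcal M(p,\nu)$.

**Hardness.** Condition on $B_0=0$ and on $N$. Then $Z_0=\dots=Z_{N-1}=0$. The variable $Y_0$ is the sum of a $\mathcal N(0,v/(1-r^2))$ variable and the independent term
$$\sum_{i\ge1}r^iaB_{-i}(\sigma_{-i}+\theta h\sigma'_{-i}),$$
whose second moment is at most $\tau$. So the total variation distance between the laws of $Y_0$ under $\theta=\pm1$ tends to zero as $s\to\infty$. The distance between the two laws of $(\sigma_N,\sigma_N')$ is $1/2$.

For both values of $\theta$, the observations $X_0,\dots,X_N$ are the same function of $Y_0$, $g_1,\dots,g_N$ and $(\sigma_N,\sigma_N')$. Their two laws are therefore at distance at most $3/4$ for large $s$.

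Since $|Z_N|=a$, the two candidate targets are $2rha$ apart. Le Cam's two-point bound shows that, with conditional probability at least $(1-3/4)/2=1/8$,
$$e_{N+1}\ge rha\ge\tfrac12r\eta^3s^{3/p-1}.$$
Finally, $\mathrm P(F\cap\{B_0=0\})\ge1/10$. So the block is $(1/80)$-hard for $b_n=\ell_nn^{1-3/p}$, once $s$ is large, and Lemma 1 applies. ∎

**Proof of Proposition 1(ii)–(iii).** Part (ii) follows from Proposition 2(ii) if $\omega=\omega_D$, and from Lemma 2 otherwise. If $p<3$, part (iii) is Lemma 2 with $\ell_n=n^{3/p-1}$. If $p\ge3$ and $\omega<0$, then $\omega_D<0$, and Proposition 2(iii) applies. ∎

## S.5. A predictor attaining the optimal rate

This section proves Proposition 1(i). It combines three known devices:

- tail-averaged mini-batch gradient descent (Polyak & Juditsky, 1992; Mücke et al., 2019);
- approximation by finitely dependent sequences (as in Hörmann & Kokoszka, 2010);
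- a median of independent runs (Nemirovsky & Yudin, 1983; Hsu & Sabato, 2016).

The recursion acts on the vector $X_{n-1}$ itself, so no estimate in operator norm is needed.

Put $\kappa=\omega+1/p$. **Assumption B2** remains true when $\nu$ is decreased. We may therefore assume that
$$\kappa=\frac\nu{2\nu+1},\qquad \frac1p\le\kappa\le1-\frac2p.$$
Below, $\lesssim$ hides constants that may depend on the process, but not on $n$.

### S.5.1. Definition of the predictor

Fix an odd integer $K\ge p$. Put $m=\lceil n^{2\kappa}\rceil$ and $T=\lfloor n/(8Km)\rfloor$, and predict $0$ if $T=0$. Choose $2KT$ disjoint windows of $2m$ consecutive times in $(0,n/2]$. Divide them into $K$ runs of $2T$ windows each.

Within one run, write the windows in increasing order as $(t_b,t_b+2m]$, for $1\le b\le2T$. Put $I_b=\{t_b+m,\dots,t_b+2m-1\}$. Let $\chi(z)=\min\{1,(2-2z)_+\}$. For a step size $\gamma\le1$ and $t\in I_b$, set
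$$w_t=\chi\Big(\frac\gamma m\sum_{i\in I_b,\ i\le t}\|X_i\|^2\Big),$$
and define
$$A_b=\frac\gamma m\sum_{t\in I_b}w_t\,X_t\otimes X_t,\qquad D_b=\frac\gamma m\sum_{t\in I_b}w_t\,X_t\otimes X_{t+1}.$$
The weights ensure that $\mathrm{tr}A_b\le1$, so $0\preceq A_b\preceq I$. Starting from $x_0=X_{n-1}$, the run computes
$$x_b=(I-A_b)x_{b-1},\qquad y_j=\sum_{b=1}^jD_bx_{b-1},\qquad \bar y=\frac1T\sum_{j=T+1}^{2T}y_j.$$

Among the $K$ outputs $\bar y$, the predictor selects the first one that minimizes the median of its distances to all $K$ outputs. If a majority of the outputs lie within $u$ of a point, the selected one lies within $3u$ of it. Indeed, its median distance is at most $2u$, and any two majorities intersect.

The step size is $\gamma=1/(8g_n)$, where $g_n$ is the smallest integer exceeding $\max_{i\le n}i^{-1}\sum_{t<i}\|X_t\|^2$. By the ergodic theorem, $g_n$ is a.s. eventually equal to some integer $g\ge\mathrm{tr}\,C$. There are countably many such integers. It is therefore enough to treat a fixed deterministic $\gamma\le1$ with $\gamma\,\mathrm{tr}\,C\le1/8$.

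### S.5.2. Independent windows

Put $a=n^{1/p}$ and $\tau=a^{2-p}=n^{2/p-1}$. The constraints on $\kappa$ give
$$a^2\le m,\qquad \tau\lesssim1/T,\qquad \tau\le n^{-\kappa},\qquad T^{-\nu}\lesssim n^{-\kappa}.\tag{1}$$
Let $\tilde\varepsilon_t=\varepsilon_t\mathbf 1\{\|\varepsilon_t\|\le a\}$, $\mu=\mathrm E\tilde\varepsilon_0$ and $v=\mathrm E\|\tilde\varepsilon_0\|^4$. By **Assumption B1**,
$$\|\mu\|^2\lesssim a^{2-2p}=\tau/n,\qquad v\lesssim1+a^{4-p}=1+n\tau^2,\qquad v/m\lesssim1/m+\tau.\tag{2}$$

In an *ideal run*, each $X_t$ in window $b$ is replaced by
$$\tilde X_t=\sum_{i=0}^{t-t_b-1}\rho^i\tilde\varepsilon_{t-i}.$$
The ideal windows are i.i.d. In Lemmas 3 and 4, all quantities refer to an ideal run.

**Lemma 3.** *With $\bar A=\mathrm EA_b$,*
$$\|\bar A-\gamma C\|_2\lesssim\tau,\qquad \mathrm E\|A_b-\bar A\|_2^2\lesssim v/m.$$

**Proof.** Expand
$$S=\frac1m\sum_{t\in I_b}\tilde X_t\otimes\tilde X_t=\sum_{i,j\ge0}\frac1m\sum_t\rho^i\tilde\varepsilon_{t-i}\otimes\rho^j\tilde\varepsilon_{t-j},$$
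where the inner sum runs over $t\in I_b$ with $t-\max(i,j)>t_b$. Taking expectations and using (2),
$$\|\mathrm ES-C\|_1\lesssim\mathrm E\big\{\|\varepsilon_0\|^2\mathbf 1\{\|\varepsilon_0\|>a\}\big\}+\|\mu\|^2+\|\rho\|^{2m}\lesssim\tau.$$

For $i=j$, the inner sum has independent terms. For $i\ne j$, it splits into two sums of independent terms, according to the parity of $\lfloor t/|i-j|\rfloor$. In trace norm, each term has $L^\alpha$ norm at most $\|\rho\|^{i+j}(\mathrm E\|\tilde\varepsilon_0\|^{2\alpha})^{1/\alpha}$.

The inequality of Rosenthal (1970) states that, for independent centred real variables $\xi_t$ and $\alpha\ge2$,
$$\mathrm E\Big|\sum_t\xi_t\Big|^\alpha\le c_\alpha\Big\{\Big(\sum_t\mathrm E\xi_t^2\Big)^{\alpha/2}+\sum_t\mathrm E|\xi_t|^\alpha\Big\}.$$
Put $Z=\gamma\,\mathrm{tr}\,S$. Apply orthogonality to the operator sums and Rosenthal's inequality to their traces. Summing over $(i,j)$ by Minkowski's inequality, we get
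$$\mathrm E\|S-\mathrm ES\|_2^2+\mathrm{Var}\,Z\lesssim\frac vm,\qquad \mathrm E|Z-\mathrm EZ|^\alpha\lesssim\Big(\frac vm\Big)^{\alpha/2}+m^{1-\alpha}\mathrm E\|\tilde\varepsilon_0\|^{2\alpha}.$$
For $2\alpha\ge p$, the last term is $\lesssim(a^2/m)^{\alpha-1}\tau\le\tau$. By (2), $v/m$ is bounded by a negative power of $n$. So we can fix $\alpha$ large enough that $\mathrm E|Z-\mathrm EZ|^\alpha\lesssim\tau$.

For large $n$, we have $\mathrm EZ\le1/4$. Moreover, $0\preceq A_b\preceq\gamma S$, and $A_b=\gamma S$ when $Z\le1/2$. Hence
$$\|A_b-\gamma S\|_1\le Z\,\mathbf 1\{Z>1/2\}\le2|Z-\mathrm EZ|\,\mathbf 1\{|Z-\mathrm EZ|>1/4\}.$$
The right-hand side has mean $\lesssim\tau$ and second moment $\lesssim v/m$. Both assertions follow. ∎

**Lemma 4.** *An ideal run started at a deterministic $x_0=x$ satisfies*
$$\mathrm E\|\bar y-\rho x\|^2\lesssim n^{-2\kappa}\|x\|^2,$$
*uniformly in $x\in H$.*

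**Proof.** By linearity, assume that $\|x\|=1$. Since $0\preceq A_b\preceq I$,
$$\sum_b\|A_bx_{b-1}\|^2\le\sum_b\langle A_bx_{b-1},x_{b-1}\rangle\le\sum_b\big(\|x_{b-1}\|^2-\|x_b\|^2\big)\le1.\tag{3}$$
The recursion $\tilde X_{t+1}=\rho\tilde X_t+\tilde\varepsilon_{t+1}$ gives $y_j=\rho(x-x_j)+M_j$, where
$$M_j=\sum_{b\le j}\sum_{t\in I_b}c_t\tilde\varepsilon_{t+1},\qquad c_t=\frac\gamma mw_t\langle\tilde X_t,x_{b-1}\rangle.$$
Each $c_t$ depends only on the innovations up to time $t$, and $\sum_tc_t^2\le1/m$ by (3). Writing $\tilde\varepsilon_{t+1}=(\tilde\varepsilon_{t+1}-\mu)+\mu$, we obtain
$$\mathrm E\|M_j\|^2\le\frac2m\big(\mathrm E\|\varepsilon_0\|^2+n\|\mu\|^2\big)\lesssim n^{-2\kappa}.$$

It remains to bound $\rho\bar x$, where $\bar x=T^{-1}\sum_{j=T+1}^{2T}x_j$. The vectors $\xi_b=(\bar A-A_b)x_{b-1}$ are martingale differences, and
$$\bar x=G_0x+\sum_{b=1}^{2T}G_b\xi_b,\qquad G_b=\frac1T\sum_{j=\max(b,T+1)}^{2T}(I-\bar A)^{j-b}.$$
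By (3) and Lemma 3, $\sum_b\mathrm E\|\xi_b\|^2\lesssim\min\{1,Tv/m\}$. Therefore
$$\mathrm E\|\rho\bar x\|^2\lesssim\|\rho G_0\|^2+\min\{1,Tv/m\}\max_{b\ge1}\|\rho G_b\|^2.\tag{4}$$
We have $\|G_b\|\le1$ and, by telescoping, $\|\bar AG_b\|\le1/T$. Spectral calculus then gives
$$\|\bar A^\beta G_b\|\le T^{-\beta}\quad(0<\beta\le1),\qquad \|\bar A^\nu G_0\|\le\sup_{0\le z\le1}z^\nu(1-z)^T\lesssim T^{-\nu}.\tag{5}$$

To transfer the source condition to $\bar A$, we use the inequality $\|f(A)-f(A')\|_2\le\mathrm{Lip}(f)\|A-A'\|_2$ for compact self-adjoint operators. It follows by taking matrix entries between an eigenbasis of $A$ and one of $A'$. Apply it to $\gamma C$ and $\bar A$, with $f(z)=(z+\tau)^\beta$ on $[0,1]$. For $0<\beta\le\nu$ and $y\in H$, **Assumption B2** and Lemma 3 yield
$$\|\rho y\|\lesssim\|(\gamma C+\tau I)^\beta y\|\lesssim\|\bar A^\beta y\|+\tau^{\min(\beta,1)}\|y\|.\tag{6}$$

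Suppose that $\nu\le1$. Then (1), (5) and (6) give $\|\rho G_b\|\lesssim n^{-\kappa}$ for all $b\ge0$, and (4) concludes the proof.

Suppose that $\nu>1$. Taking $\beta=\nu$ gives $\|\rho G_0\|\lesssim T^{-\nu}+\tau\lesssim n^{-\kappa}$. Taking $\beta=1$ gives $\|\rho G_b\|\lesssim1/T$. By (1) and (2), the second term of (4) is then
$$\lesssim\frac v{Tm}\lesssim\frac1n+\tau^2\lesssim n^{-2\kappa}.$$
This proves the lemma. ∎

### S.5.3. Almost sure convergence

**Proof of Proposition 1(i).** Start the ideal runs at $\tilde x=\sum_{i<m}\rho^i\varepsilon_{n-1-i}$. For large $n$, this vector is independent of all the ideal windows.

By **Assumption B1** and the Borel–Cantelli lemma, $\max_{0\le t<n}(\|\varepsilon_t\|+\|X_t\|)=o(a)$ a.s. So, eventually, every input of a real run is within $a\|\rho\|^m$ of its ideal counterpart, and both have norm at most $2a$.

On such inputs, the output of a run is Lipschitz with a constant polynomial in $n$. This holds because $\chi$ is Lipschitz and every $I-A_b$ is a contraction. Since $m\ge n^{2\kappa}$, the real and ideal outputs differ by $o(1/n)$ a.s. The same holds for the targets $\rho X_{n-1}$ and $\rho\tilde x$.

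Fix $\delta>0$. Given $\tilde x$, the $K$ ideal runs are independent. By Lemma 4, each has error above $\delta n^{-\omega}$ with probability $\lesssim\|\tilde x\|^2n^{-2/p}$.

The variable $\|\tilde x\|$ is stochastically dominated by $\Xi=\sum_{i\ge0}\|\rho\|^i\|\varepsilon_{-i}\|$, and $\mathrm E\,\Xi^p<\infty$. Let $\pi_n$ be the probability that a majority of the ideal runs have error above $\delta n^{-\omega}$. Since $(K+1)/p>1$,
$$\sum_n\pi_n\lesssim\mathrm E\sum_n\min\Big\{1,\Big(\frac{\Xi^p}n\Big)^{(K+1)/p}\Big\}\lesssim1+\mathrm E\,\Xi^p<\infty.$$
The Borel–Cantelli lemma and the property of the median give $\limsup_nn^\omega e_n\le3\delta$ a.s. Let $\delta\downarrow0$ along a sequence. ∎

## S.6. Upper bound in the diagonal framework

This section proves Proposition 2(i). Put $\kappa=\nu/(2\nu+1)>1/p$ and $\lambda=n^{-1/(2\nu+1)}$, so that $\lambda^\nu=(n\lambda)^{-1/2}=n^{-\kappa}$. Let $\delta_n=n^{-\kappa}\ln n$, and define
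$$\widehat C=\frac1{n-1}\sum_{t=0}^{n-2}X_t\otimes X_t,\qquad \widehat D=\frac1{n-1}\sum_{t=0}^{n-2}X_t\otimes X_{t+1},$$
$$W=(C+\lambda I)^{-1/2},\qquad \widehat W=(\widehat C+\lambda I)^{-1/2}.$$

We use the matrix Bernstein inequality of Tropp (2015, Theorem 7.3.1), which extends to $H$ by finite-dimensional compression. Let $Y_t$ be independent centred Hilbert–Schmidt operators with $\|Y_t\|\le R$. Suppose that $\sum_t\mathrm EY_tY_t^*$ and $\sum_t\mathrm EY_t^*Y_t$ have norm at most $V$ and trace at most $MV$. Then, for $u\ge\sqrt V+R/3$,
$$\mathrm P\Big(\Big\|\sum_tY_t\Big\|>u\Big)\le4(2M+1)\exp\Big(-\frac{u^2}{2V+2Ru/3}\Big).\tag{7}$$

**Lemma 5.** *For $X\in\mathcal D(p,\nu)$ with $\omega_D>0$, almost surely,*
$$\|W(\widehat C-C)W\|\to0,\qquad \|W(\widehat D-\rho\widehat C)W\|=\mathcal O\big(n^{-\kappa}\sqrt{\ln n}\big).$$

**Proof.** Let $l=\lceil\ln^2n\rceil$. For $-1\le i,j\le l$, put
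$$\Gamma_{ij}=\frac1{n-1}\sum_{t=0}^{n-2}W\varepsilon_{t-i}\otimes W\varepsilon_{t-j}.$$
The operator $W$ commutes with $\rho=\rho^*$. Up to errors that are a.s. smaller than every negative power of $n$,
$$W\widehat CW=\sum_{i,j=0}^l\rho^j\Gamma_{ij}\rho^i,\qquad W(\widehat D-\rho\widehat C)W=\sum_{i=0}^l\Gamma_{i,-1}\,\rho^i.$$
Also, $WCW=\sum_{i\ge0}\rho^iWC_\varepsilon W\rho^i$, where $C_\varepsilon=\mathrm E\{\varepsilon_0\otimes\varepsilon_0\}$. It suffices to prove that, almost surely,
$$\max_i\|\Gamma_{ii}-WC_\varepsilon W\|\to0,\qquad \max_{i\ne j}\|\Gamma_{ij}\|=\mathcal O\big(n^{-\kappa}\sqrt{\ln n}\big).\tag{8}$$

Fix $1/p<\beta<\kappa$, and put $a=n^\beta$. Apply Markov's inequality and the Borel–Cantelli lemma along dyadic values of $n$. Almost surely, for large $n$,
$$\|\varepsilon_t\|\le a,\qquad \|\varepsilon_t\|\,\|\varepsilon_{t'}\|\le a\qquad(|t|,|t'|\le n,\ \ 0<|t-t'|\le l+1).$$
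We may therefore multiply each summand of $\Gamma_{ii}$ by the indicator of the first condition, and each summand of $\Gamma_{ij}$, $i\ne j$, by the indicator of the second. As in Lemma 3, each $\Gamma_{ij}$ splits into at most two sums of independent terms. Note that $WC_\varepsilon W\preceq I$ and $\mathrm E\|W\varepsilon_0\|^2\lesssim1/\lambda$.

For $i=j$, truncation changes the mean by $\lesssim a^{2-p}/\lambda\le a^2/(n\lambda)\to0$. Apply (7) with $R\asymp a^2/\lambda$, $V\asymp na^2/\lambda$ and $M\asymp1/\lambda$. Outside an event of probability $n^{-3}$, the deviation of the average is $\lesssim(a^2\ln n/(n\lambda))^{1/2}$, which tends to zero.

For $i\ne j$, the truncated mean has norm $\lesssim a^{1-p}/\lambda\le a/(n\lambda)=o(n^{-\kappa})$. Apply (7) with $R\asymp a/\lambda$, $V\asymp n/\lambda$ and $M\asymp1/\lambda$. Outside an event of probability $n^{-3}$, the deviation of the average is
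$$\lesssim\Big(\frac{\ln n}{n\lambda}\Big)^{1/2}+\frac{a\ln n}{n\lambda}\lesssim n^{-\kappa}\sqrt{\ln n}.$$
A union bound over $(i,j)$ and the Borel–Cantelli lemma give (8). ∎

**Proof of Proposition 2(i).** Consider all pairs $(R,\Sigma)$ of compact self-adjoint operators such that
$$\Sigma\succeq0,\qquad \|Rx\|\le(\ln n)\|\Sigma^\nu x\|\quad\text{for all }x\in H.$$
Fix a sequence of such pairs that is dense in operator norm. Let $\widehat\rho_n=R$ for the first pair in the sequence satisfying
$$\|\widehat W(\Sigma+\lambda I)\widehat W\|<2,\qquad \|\widehat W(\widehat D-R\widehat C)\widehat W\|<\delta_n.\tag{9}$$
Put $\widehat\rho_n=0$ if there is none. This defines a measurable estimator.

By Lemma 5 and **Assumption B2**, the true pair $(\rho,C)$ is a.s. eventually admissible and satisfies (9). The inequalities are strict, so some pair in the sequence satisfies them too. Let $(R,\Sigma)$ be the selected pair, and put $\Delta=\rho-R$. Then $\|\widehat W\Delta\widehat C\widehat W\|\le2\delta_n$.

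**Large empirical eigenvalues.** Let $Q$ be the spectral projector of $\widehat C$ on $[\lambda,\infty)$, and put $P=I-Q$. We have $\widehat C\widehat W=\widehat W^{-1}\,\widehat C(\widehat C+\lambda I)^{-1}$, and $\widehat C(\widehat C+\lambda I)^{-1}\succeq I/2$ on the range of $Q$. Hence
$$\|\widehat W\Delta\widehat W^{-1}Q\|\le4\delta_n.$$
The operator $Q\Delta Q$ is self-adjoint and similar to $Q\widehat W\Delta\widehat W^{-1}Q$. Its norm equals its spectral radius, so it is at most $4\delta_n$. Also,
$$\|P\Delta Q\|\le\|P\widehat W^{-1}\|\cdot4\delta_n\cdot\|\widehat WQ\|\le4\delta_n.$$
Thus $\|\Delta Q\|\le8\delta_n$.

**Remaining directions.** Let $\Sigma'$ be either $C$ or $\Sigma$, and let $\Pi$ be its spectral projector on $(16\lambda,\infty)$. By (9), $\Sigma'\preceq2(\widehat C+\lambda I)$. For $y$ in the range of $P$, this gives
$$16\lambda\|\Pi y\|^2\le\langle\Sigma'y,y\rangle\le4\lambda\|y\|^2.$$
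Therefore $\|\Pi P\|\le1/2$ and $\Pi Q\Pi\succeq\frac34\Pi$.

Every unit vector $y$ can now be written as $y=y_1+y_2$, with $y_1=Q(\Pi Q\Pi)^{-1}\Pi y$. The inverse is taken on the range of $\Pi$. Then
$$Qy_1=y_1,\qquad \Pi y_2=0,\qquad \|y_1\|\le2,\qquad \|y_2\|\le3.$$

Decompose a unit vector $y$ in this way using $\Sigma'=C$, and a unit vector $z$ using $\Sigma'=\Sigma$. The source conditions bound both $\|\rho y_2\|$ and $\|Rz_2\|$ by $3\cdot16^\nu\delta_n$. By self-adjointness,
$$\langle z,\Delta y\rangle=\langle z,\Delta y_1\rangle+\langle\Delta z_1,y_2\rangle+\langle z_2,\rho y_2\rangle-\langle Rz_2,y_2\rangle.$$
Each term is $\mathcal O(\delta_n)$, uniformly in $y$ and $z$. Hence $\|\widehat\rho_n-\rho\|=\mathcal O(\delta_n)$ a.s. The assertion on the plug-in predictor follows from $\|X_{n-1}\|=o(n^{1/p})$ a.s. ∎
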